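# Differentially Private M-Estimators from One Release: Distribution-Dependent Rates and Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider M-estimators computed from one $\alpha$-differentially private release of $n$ independent points in $[0,1]^d$, made without knowledge of the contrast function. We assume that $1/n\le\alpha\le1$, that the score is $s$-Hölder in the data for a known $s<d/2$, and that the population objective grows quadratically on a compact convex parameter set. An adaptive perturbed histogram then has expected error $O(n^{-1/2}+R(P))$ under every distribution $P$, where $R(P)$ is an explicit multiscale functional. Conversely, for every $P$, any private release has worst-case error $\Omega(R(P))$ over an explicit neighborhood of $P$. For Lipschitz scores, $d\ge3$, and data on an unknown set of covering dimension $k>d/(d-1)$, the minimax rate is $n^{-1/2}+(\alpha n)^{-1/k-1/d}$, with no logarithmic factor.

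## 1 Introduction

Differential privacy [2] limits the effect that one record can have on a published output. A curator who knows the analysis to be performed can often provide this protection at no first-order statistical cost. The problem is harder when a single release must serve analysts whose models the curator does not know.

Lei [1] studied this non-interactive problem for M-estimators. His main theorem concerns data with a density on $[0,1]^d$ and a convex contrast function with a bounded Lipschitz score and a nonsingular Hessian. It shows that a histogram with Laplace noise yields a local minimizer with error
$$O_P\big(n^{-1/2}\vee(\sqrt{\log n}/n)^{2/(d+2)}\big).$$
This rate is the same for all distributions. Lei observed that real data often concentrate on lower-dimensional sets, and that thresholding the counts then helps empirically. He left higher dimensions and lower bounds open.

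In this paper we determine how the error caused by privacy depends on the data distribution $P$. We define a functional $R(P)$ and give one release with error $O(n^{-1/2}+R(P))$ for all $P$ (Theorem 3). The result needs a Hölder score, quadratic growth and a compact convex parameter set. It needs neither a density nor a convex contrast, and it holds for the global minimizer. We then show that the term $R(P)$ is unavoidable in a neighborhood of each $P$ (Theorem 5).

A consequence is that the intrinsic dimension $k$ and the ambient dimension $d$ enter the optimal rate symmetrically. For Lipschitz scores, fixed $\alpha$, $d\ge3$ and $2\le k\le d$, the term added to the sampling error compares as follows.

| Release | Error due to privacy |
|---|---|
| Perturbed histogram [1] (stated for densities) | $(\sqrt{\log n}/n)^{2/(d+2)}$ |
| Wasserstein-optimal synthetic data [6] | $n^{-1/d}$ |
| Geometry-adaptive synthetic data [10] | $n^{-1/k}$ |
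| This paper, with $k$ and the support unknown | $n^{-1/k-1/d}$ |

When $1/k+1/d>1/2$, and under the usual second-order condition, the private estimator has the same limit law as the non-private one. This covers two-dimensional supports in every fixed ambient dimension.

### 1.1 Related Work

Smith [3] and Avella-Medina [4] construct private estimators for a model specified in advance. Releases for unspecified analyses are more often judged by their largest error over a class of queries. For Lipschitz queries this is the Wasserstein distance, whose optimal exponent is $1/d$ [5, 6]. Ding, He and Zhu [7] obtain the exponent $\min\{1,s/d\}$ for $s$-smooth queries under approximate privacy.

The closest results concern unknown supports of dimension $k$. Donhauser et al. [8] obtain the Wasserstein exponent $1/(k+1)$. He [9] and Zare Moayedi et al. [10] improve it to $1/k$, which is sharp. Feldman et al. [11] study instance optimality for the same loss. An M-estimator depends only on a finite-dimensional family of queries, which is why these uniform rates can be beaten. Error for an individual, unspecified query is studied in [12] for queries that may treat each row differently, and in [13] under local privacy.

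Several of our tools have earlier sources. The first stage of our release is modeled on PrivTree [14], also used in [9], from which we take discounted counts and subcritical splitting of empty cells. We share the discount among the records in a cell instead of tying it to depth. Adding noise at several resolutions goes back to [15, 16]. The lower bound is related in spirit to the inner-product bound of McGregor et al. [17]. It uses a comparison of product distributions of the kind given by Karwa and Vadhan [18], together with Enflo's inequality [19].

## 2 Preliminaries

### 2.1 Definition of Privacy

The database is $D=(X_1,\dots,X_n)\in\mathcal X^n$, with $\mathcal X=[0,1]^d$ and $n$ public.

**Definition 1.** A randomized release $Z$ is $(\alpha,\delta)$-differentially private if
$$\Pr(Z\in E\mid D)\le e^\alpha\Pr(Z\in E\mid D')+\delta$$
for all measurable $E$ and all $D,D'$ that differ in one record. When $\delta=0$ it is $\alpha$-differentially private.

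Throughout, $\alpha\le1$ and $\nu:=\alpha n\ge1$.

### 2.2 The Adaptive Perturbed Histogram

Fix $0<s<d/2$ and put $t=sd/(d-s)$. We will repeatedly use
$$s/t=1-s/d,\qquad s+st/d=t,\qquad t<2s<d. \tag{1}$$
Constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $s$ unless stated otherwise.

Let $r=\lceil s\rceil$. The norm $\|\psi\|_s$ is the maximum of the supremum norms of the derivatives of $\psi$ of order at most $r-1$ and the $(s-r+1)$-Hölder seminorms of those of order $r-1$. For $s=1$ it is the bounded Lipschitz norm.

Let $\mathcal D$ be the collection of dyadic cubes, with boundaries assigned so that each level partitions $\mathcal X$. A cube $B$ of level $j$ has side $h_B=2^{-j}$, parent $B^\uparrow$, and count $n_B=\#\{i:X_i\in B\}$.

Let $V_B$ consist of the centers of the $r^d$ equal subcubes of $B$. Write $I_B\psi=\sum_{v\in V_B}\psi(v)e_{B,v}$ for the Lagrange interpolant of degree less than $r$ in each coordinate. The constant $\Lambda=\sup_{x\in B}\sum_v|e_{B,v}(x)|$ does not depend on $B$. Since $I_B$ reproduces Taylor polynomials of degree $r-1$,
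$$\sup_B|\psi-I_B\psi|\le C\|\psi\|_s h_B^s. \tag{2}$$
When $s\le1$, $V_B$ is the center of $B$ and $e_{B,v}=1$, so the statistics below are ordinary counts.

**Algorithm 1 (Adaptive perturbed histogram)**

Input: $D$, $\alpha$, $s$. Set $\epsilon=\alpha/4$, $q=2^{-d-1}$ and $F(y)=\log(1-q+qe^y)$.

1. Define discounted counts by $y_{\mathcal X}=\epsilon n$ and $y_B=F(y_{B^\uparrow})\,n_B/n_{B^\uparrow}$, with $0/0=0$.
2. Starting from $\mathcal X$, split each cube $B$ that is reached into its $2^d$ children, independently with probability $F'(y_B)$. Call the resulting tree $T$, and let $S=\sum_{B\in T}h_B^t$.
3. Below each leaf $Q$ of $T$, attach all descendants for
$$\ell_Q=\big\lceil d^{-1}\log_2\min\{S/h_Q^t,\ \nu\}\big\rceil$$
generations. Call the enlarged tree $\bar T$.
4. For $B\in T$ of level $j$, set $w_B=(j+1)^{-2}$. For an attached cube $B$ that is $i$ generations above the bottom of its subtree, set $w_B=(i+1)^{-2}$.
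5. Release $T$ and
$$\hat n_{B,v}=\sum_{i:X_i\in B}e_{B,v}(X_i)+z_{B,v},\qquad B\in\bar T,\ v\in V_B,$$
where the $z_{B,v}$ are independent Laplace variables of scale $16\Lambda/(\alpha w_B)$.

**Lemma 2.** *Algorithm 1 is $\alpha$-differentially private, and $\mathbb E|T|\le C\nu$ for every database.*

The release defines a finitely supported signed measure $\hat P$ by
$$\hat P\psi=\frac1n\sum_{B\in\bar T}\sum_{v\in V_B}c_{B,v}(\psi)\,\hat n_{B,v},\qquad c_{B,v}(\psi)=\psi(v)-I_{B^\uparrow}\psi(v), \tag{3}$$
where $I_{B^\uparrow}\psi=0$ at the root.

### 2.3 M-estimators

Let the records be independent with distribution $P$, and let $P_n$ be their empirical distribution. For a bounded measurable contrast function $m$, write $M(\theta)=Pm(\cdot,\theta)$ and $M_n(\theta)=P_nm(\cdot,\theta)$. The target $\theta^*$ minimizes $M$ over $\Theta\subset\mathbb R^p$. As in [1], the curator does not know $m$, and $m$ does not depend on the sample or on the release.

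## 3 Private M-estimators with distribution-dependent rates

The analyst reports a measurable minimizer $\hat\theta$ of $\hat M(\theta)=\hat Pm(\cdot,\theta)$ over $\Theta$. We use two conditions.

(C1) $\Theta$ is compact and convex with nonempty interior. The contrast is continuously differentiable in $\theta$, and each coordinate of the score $g=\partial m/\partial\theta$ satisfies $\|g_l(\cdot,\theta)\|_s\le L$ for all $\theta$.

(C2) For some $\lambda>0$, $M(\theta)-M(\theta^*)\ge\lambda|\theta-\theta^*|^2$ on $\Theta$.

For $s\le1$, conditions (A1)–(A3) of [1] imply both on any compact convex neighborhood of an interior $\theta^*$. A consistent minimizer over that neighborhood is a local minimizer in the sense of [1], with probability tending to one.

Define
$$\Gamma(P)=\sum_{B\in\mathcal D}h_B^t\min\{\nu P(B),1\},\qquad R(P)=\frac{\Gamma(P)^{1-s/d}}{\nu}. \tag{4}$$
The root contributes $1$ to $\Gamma(P)$ and level $j$ contributes at most $\nu2^{-jt}$, so $1\le\Gamma(P)<\infty$.

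**Theorem 3.** *Let $0<s<d/2$. For every distribution $P$ on $\mathcal X$ and every contrast satisfying (C1) and (C2),*
$$\mathbb E|\hat\theta-\theta^*|\le C\,\frac L\lambda\,\big(n^{-1/2}+R(P)\big),$$
*where $C$ depends only on $d$, $s$ and $\Theta$.*

All proofs are in the supplementary material. The starting point is a decomposition of the error. Because $I_B$ reproduces $I_{B^\uparrow}\psi$, we have $\sum_vc_{B,v}(\psi)e_{B,v}=I_B\psi-I_{B^\uparrow}\psi$. Summing along the path to the leaf $B(X_i)$ of $\bar T$ that contains $X_i$ gives
$$(\hat P-P)\psi=\frac1n\sum_{B,v}c_{B,v}(\psi)z_{B,v}+\frac1n\sum_i\big(I_{B(X_i)}\psi-\psi\big)(X_i)+(P_n-P)\psi. \tag{5}$$
The terms are noise, discretization bias and sampling error. Lemmas 8 and 9 show that the first two are $O(R(P))$. A Sobolev inequality in $\theta$ then transfers this bound to $\hat\theta$ without a logarithmic loss.

**Corollary 4** (No first-order cost of privacy). *Fix $P$ and $m$ satisfying (C1) and (C2). Suppose that $\theta^*$ is interior and that $M$ is twice differentiable there, with Hessian $H$. If $\sqrt n\,R(P)\to0$, then*
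$$\sqrt n(\hat\theta-\theta^*)=-H^{-1}n^{-1/2}\sum_i g(X_i,\theta^*)+o_P(1).$$

### 3.1 A lower bound at every distribution

For a class $\mathcal P$ of distributions, define
$$\mathfrak R_\delta(\mathcal P)=\inf_{Z,\tilde\theta}\ \sup_{P\in\mathcal P}\ \sup_m\ \mathbb E|\tilde\theta(Z,m)-\theta^*|.$$
The infimum is over all $(\alpha,\delta)$-differentially private releases $Z$ and all estimators based on $Z$ and $m$. Both may depend on $\mathcal P$, but $Z$ may not depend on $m$. The inner supremum is over contrasts satisfying (C1) and (C2) with $\Theta=[-2,2]$, $L=3$ and $\lambda=1/2$.

Let $\mathcal W(P)$ be the collection of maximal dyadic cubes with $P(Q)<1/\nu$. Define
$$\mathcal N(P)=\big\{P':\ P'\ge P/2,\ \ |P'(Q)-P(Q)|\le1/\nu\ \text{ for all }Q\in\mathcal W(P)\big\}.$$
Within this neighborhood, the expected count of each cube of $\mathcal W(P)$ changes by at most $1/\alpha$.

**Theorem 5.** *Let $0<s<d/2$ and $0\le\delta\le1/(24n)$. For every distribution $P$ on $\mathcal X$,*
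$$c\,R(P)\le\mathfrak R_\delta(\mathcal N(P))\le C\big(n^{-1/2}+R(P)\big).$$
*Algorithm 1 attains the upper bound. If $P$ has a density, the lower bound remains true when $\mathcal N(P)$ is restricted to distributions with densities.*

Thus at every $P$, either Algorithm 1 has error $O(n^{-1/2})$, or it is within a constant factor of the best release designed for $\mathcal N(P)$. The lower bound uses only contrasts of the form $\theta^2/2-\theta\psi(x)$. For $s=1$ these satisfy the conditions of [1].

### 3.2 Low-dimensional supports and densities

For $0<k\le d$, let $\mathcal P_k(A)$ contain the distributions that give positive mass to at most $A2^{jk}$ cubes of level $j$, for every $j$.

**Corollary 6** (Unknown support). *Let $0<s<d/2$, $A\ge2+2^d/(2^k-1)$ and $0\le\delta\le1/(24n)$. With constants depending on $d,s,k,A$,*
$$\sup_{P\in\mathcal P_k(A)}R(P)\asymp\rho_k:=\begin{cases}\nu^{-s/k-s/d},&k>t,\\ \nu^{-1}\{\log(e\nu)\}^{1-s/d},&k=t,\\ \nu^{-1},&k<t,\end{cases}$$
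*and $\mathfrak R_\delta(\mathcal P_k(A))\asymp n^{-1/2}+\rho_k$. Algorithm 1 attains this rate without knowing $k$ or $A$.*

Informally, the two exponents come from the two stages. The tree $T$ locates the data in about $\nu$ cells of side $\nu^{-1/k}$. Each cell is then divided into about $\nu$ pieces without looking at the data, which shrinks its side by a further factor $\nu^{-1/d}$. The resulting $\nu^2$ counts are individually dominated by noise. For a fixed score, however, their errors cancel down to the size of the bias.

The case $k=d$ includes all distributions, so $R(P)\le C\nu^{-2s/d}$ always. Hence the privacy term in Theorem 3 is of smaller order than that of [1] throughout the setting of that paper. For $d\ge3$ take $s=1$. For $d\le2$ take any $s\in(d/(d+2),d/2)$.

For a fixed distribution one can say more.

**Proposition 7.** *Fix $P$, let $f$ be the density of its absolutely continuous part, and put $\gamma=(d-2s)/(d-s)$. Then*
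$$c\Big(\int f^\gamma\Big)^{1-s/d}\le\liminf_{\nu\to\infty}\nu^{2s/d}R(P)\le\limsup_{\nu\to\infty}\nu^{2s/d}R(P)\le C\Big(\int f^\gamma\Big)^{1-s/d}.$$

Since $\gamma<1$, concentrated densities are easier. The expression is analogous to Zador's formula in quantization [20].

## 4 Practical Aspects

Step 3 attaches $O(\nu)$ cubes to each leaf. By Lemma 2, the release has $O(\nu^2)$ entries in expectation. Each record belongs to at most $|T|+\log_2\nu+1$ cubes of $\bar T$, so the construction takes $O(n\nu)$ expected real arithmetic operations. The analyst can store (3) as a weighted sample and evaluate $\hat M$ in time linear in its size.

No bandwidth has to be chosen. The weights can be negative, however, so $\hat M$ need not be convex, and we make no claim about the cost of minimizing it. The constants in our bounds grow at least exponentially with $d$, and we have not tested the method on data.

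## 5 Further Discussions

Corollary 6 shows that the ambient dimension remains in the optimal rate when only the covering dimension of the support is known. The hard distributions have irregular supports. Faster rates are therefore not excluded when the data are known to lie exactly on a smooth manifold.

Scores with smoothness $d/2$ or more are covered by choosing a smaller $s$, but we do not claim optimality for them. Other open questions are adaptation to $s$, non-differentiable contrasts, and the best rate when the released weights must be nonnegative.

# Supplementary Material

## A The private tree

In this section the database is fixed. Write $\mathcal L$ for the leaves of a tree and $T^\circ$ for its internal nodes.

Put $\phi(y)=y-F(y)$ for $y\ge0$. The function $F$ is convex, with $F(0)=0$ and $0<F'<1$. Hence $F(y)/y$ and $\phi$ are nondecreasing. Direct calculation gives
$$F'=qe^{\phi},\qquad 1-F'=(1-q)e^{-F},\qquad 0\le\phi(y)\le\min\{y,\log(1/q)\}. \tag{6}$$
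Since $F'-q=F'(1-e^{-\phi})$ and $1-F'(y)\le e^{-y}/q$, we also have
$$F'\le q+\phi,\qquad y\{1-F'(y)\}\le1/q. \tag{7}$$
The discounted counts of the children of $B$ sum to $F(y_B)$. So every finite tree satisfies
$$\sum_{B\in T^\circ}\phi(y_B)+\sum_{Q\in\mathcal L}y_Q=\epsilon n. \tag{8}$$
If $n_Q>0$, induction on the level gives
$$0<\frac{y_Q}{n_Q}=\epsilon-\sum_{B\supsetneq Q}\frac{\phi(y_B)}{n_B}. \tag{9}$$

*Proof of Lemma 2.* Let $N_J$ be the expected number of nodes of $T$ of level at most $J$. Use (7), and apply (8) to the complete tree of depth $J$, to get
$$N_J\le1+2^d(qN_J+\epsilon n).$$
As $2^dq=1/2$, this yields $\mathbb E|T|\le2+2^{d+1}\epsilon n$. In particular, $T$ is finite almost surely.

By (6) and (8), the probability of producing a given finite tree is
$$q^{|T^\circ|}(1-q)^{|\mathcal L|}\exp\Big(\epsilon n-\sum_{Q\in\mathcal L}\{y_Q+F(y_Q)\}\Big). \tag{10}$$
Add one record, and mark the new quantities by $+$. We claim that $y_B^+/n_B^+\ge y_B/n_B$ whenever $n_B>0$. Both sides equal $\epsilon$ at the root. If the claim holds at $B$, then $y_B^+\ge y_B$. The ratio at a nonempty child is $(y_B/n_B)\cdot F(y_B)/y_B$, and neither factor decreases. This proves the claim.

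It follows that $y_B^+\ge y_B$ for all $B$. By (8) and the monotonicity of $\phi$,
$$0\le\sum_{Q\in\mathcal L}(y_Q^+-y_Q)\le\epsilon.$$
The sum in (10) therefore increases by between $0$ and $2\epsilon$, while $\epsilon n$ increases by $\epsilon$. The logarithm of (10) changes by at most $\epsilon$. A replacement is a deletion followed by an insertion, so $T$ is $\alpha/2$-differentially private.

Given $T$, the tree $\bar T$ and the weights are fixed. Along any path the weights sum to at most $2\sum_{i\ge1}i^{-2}<4$. Replacing a record thus changes the log density in Step 5 by at most $2\cdot4\Lambda\alpha/(16\Lambda)=\alpha/2$. Composition completes the proof. $\square$

**Lemma 8.** *For every database, $\mathbb ES\le C\,\Gamma(P_n)$ and*
$$\mathbb E\Big[S^{-s/d}\,\alpha\sum_{Q\in\mathcal L}n_Qh_Q^t\Big]\le C\,\mathbb ES^{1-s/d}.$$

*Proof.* By (6), (7) and (9), $F'(y_B)\le q+\min\{\nu P_n(B),1\}$. Splitting $B$ adds at most $2^dh_B^t$ to $S$. Hence
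$$\mathbb ES\le1+\tfrac12\mathbb ES+2^d\Gamma(P_n).$$
Since $\mathbb ES\le\mathbb E|T|<\infty$, the first claim follows.

Let $Y=\sum_{Q\in\mathcal L}y_Qh_Q^t$. Multiply (9) by $n_Qh_Q^t$ and sum over nonempty leaves. This gives
$$\epsilon\sum_{Q\in\mathcal L}n_Qh_Q^t=Y+\sum_{B\in T^\circ:\,n_B>0}\phi(y_B)\sum_{Q\in\mathcal L,\,Q\subset B}\frac{n_Q}{n_B}h_Q^t\le Y+S\log(1/q).$$

It remains to bound $\mathbb E[YS^{-s/d}]$. Order $\mathcal D$ by level, with a fixed order within each level. Let $S_B\le S$ be the sum of $h_{B'}^t$ over the nodes $B'$ of $T$ up to and including $B$. Both $S_B$ and the event $\{B\in T\}$ are determined by splits at levels coarser than that of $B$. They are therefore independent of the coin used at $B$. By (7),
$$\mathbb E[YS^{-s/d}]\le\mathbb E\sum_{B\in T}h_B^t\,y_B\{1-F'(y_B)\}S_B^{-s/d}\le\frac1q\,\mathbb E\sum_{B\in T}h_B^tS_B^{-s/d}.$$
The last sum is at most $\int_0^Su^{-s/d}\,du=S^{1-s/d}/(1-s/d)$. $\square$

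## B The upper bound

**Lemma 9.** *There is a function $U$ of $(D,T)$ with $\mathbb EU\le CR(P)$ such that, for every fixed $\psi$ and $\kappa\ge2$,*
$$\mathbb E\big[|(\hat P-P_n)\psi|^\kappa\mid D,T\big]^{1/\kappa}\le C_\kappa\|\psi\|_sU.$$

*Proof.* Take
$$U=\nu^{-1}\Big(S^{1-s/d}+S^{-s/d}\alpha\sum_{Q\in\mathcal L}n_Qh_Q^t\Big).$$
Concavity of $\Gamma$ gives $\mathbb E\Gamma(P_n)\le\Gamma(P)$. Lemma 8 and Jensen's inequality then give $\mathbb EU\le CR(P)$. Assume $\|\psi\|_s=1$, and consider the first two terms of (5).

*Bias.* The leaves of $\bar T$ below $Q\in\mathcal L$ have side $\bar h_Q=h_Q2^{-\ell_Q}$. If $S/h_Q^t\le\nu$, then (1) gives
$$\bar h_Q^s\le h_Q^s(h_Q^t/S)^{s/d}=h_Q^tS^{-s/d}.$$
Otherwise $h_Q^t<S/\nu$, and
$$\bar h_Q^s\le(S/\nu)^{s/t}\nu^{-s/d}=S^{1-s/d}/\nu.$$
By (2), the absolute bias is at most $Cn^{-1}\sum_Qn_Q\bar h_Q^s\le CU$.

*Noise.* By (2), $|c_{B,v}(\psi)|\le Ch_B^s$. The Marcinkiewicz–Zygmund and Minkowski inequalities bound the conditional $L^\kappa$ norm of the noise by
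$$C_\kappa\nu^{-1}\Big(\sum_{B\in\bar T}h_B^{2s}w_B^{-2}\Big)^{1/2}.$$
Since $2s>t$, we have $2^{-2js}(j+1)^4\le C2^{-jt}$. So the nodes of $T$ contribute at most $CS$ to the sum.

Since $d>2s$ and $2^{d\ell_Q}\le2^dS/h_Q^t$, the cubes attached below $Q$ contribute
$$h_Q^{2s}\sum_{i=0}^{\ell_Q-1}2^{(\ell_Q-i)(d-2s)}(i+1)^4\le Ch_Q^{2s}(S/h_Q^t)^{1-2s/d}=Ch_Q^tS^{1-2s/d}.$$
Summing over $Q$ gives at most $CS^{2-2s/d}$. This also bounds the contribution of $T$, because $S\ge1$. The noise therefore has conditional $L^\kappa$ norm at most $C_\kappa S^{1-s/d}/\nu\le C_\kappa U$. $\square$

*Proof of Theorem 3.* Constants may now depend on $\Theta$. We use the following inequality [21, Lemma 7.16]. If $u$ is continuously differentiable on a convex body $\Omega\subset\mathbb R^p$ and has average $\bar u$ there, then
$$|u(\theta)-\bar u|\le\frac{(\operatorname{diam}\Omega)^p}{p\operatorname{vol}\Omega}\int_\Omega|\theta-\eta|^{1-p}|\nabla u(\eta)|\,d\eta.$$
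For $\rho\le\operatorname{diam}\Theta$, put $\Theta_\rho=\{\theta\in\Theta:|\theta-\theta^*|\le\rho\}$. This set contains the copy of $\Theta$ scaled about $\theta^*$ by $\rho/\operatorname{diam}\Theta$, so its volume is at least $c\rho^p$. Writing osc for the supremum minus the infimum, Hölder's inequality yields
$$\big(\operatorname{osc}_{\Theta_\rho}u\big)^{p+1}\le C\rho\int_{\Theta_\rho}|\nabla u|^{p+1}. \tag{11}$$

Let $W_1(\rho)$ and $W_2(\rho)$ be the oscillations on $\Theta_\rho$ of $\hat M-M_n$ and $M_n-M$. The gradients of these functions are $(\hat P-P_n)g(\cdot,\theta)$ and $(P_n-P)g(\cdot,\theta)$. Apply Lemma 9 to the first, and the moment bound for averages of bounded independent variables to the second. By (11) and Fubini's theorem,
$$\mathbb E[W_1(\rho)^{p+1}\mid D,T]\le(CL\rho U)^{p+1},\qquad \mathbb EW_2(\rho)^{p+1}\le(CL\rho n^{-1/2})^{p+1}. \tag{12}$$

If $\rho/2<|\hat\theta-\theta^*|\le\rho$, then (C2) and $\hat M(\hat\theta)\le\hat M(\theta^*)$ imply $W_1(\rho)+W_2(\rho)\ge\lambda\rho^2/4$. Hence
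$$|\hat\theta-\theta^*|\le\sum_{i=1}^2\sum_\rho\rho\,\mathbf 1\{W_i(\rho)\ge\lambda\rho^2/8\},$$
where $\rho$ ranges over $2^{-l}\operatorname{diam}\Theta$, $l\ge0$. For every $b>0$,
$$\sum_\rho\rho\min\{1,(b/\rho)^{p+1}\}\le4b.$$
Markov's inequality and (12) thus bound the conditional expectation of the sum for $i=1$ by $CLU/\lambda$. They bound the expectation of the sum for $i=2$ by $CLn^{-1/2}/\lambda$. Finally, $\mathbb EU\le CR(P)$. $\square$

*Proof of Corollary 4.* Let $\theta_n$ minimize $M_n$. By Theorem 3, and by its proof with $W_1=0$, both $\hat\theta$ and $\theta_n$ are within $O_P(n^{-1/2})$ of $\theta^*$. When both lie in $\Theta_{K/\sqrt n}$,
$$M_n(\hat\theta)-M_n(\theta_n)\le W_1(K/\sqrt n).$$
For fixed $K$, (12) shows that the right side has expectation $O(n^{-1/2}R(P))=o(1/n)$. Thus $\hat\theta$ is consistent and minimizes $M_n$ up to $o_P(1/n)$.

Theorem 5.23 of [22] gives the stated expansion for any such estimator, provided that two conditions hold. The contrast must be differentiable at $\theta^*$ and locally Lipschitz in $\theta$ with a square-integrable constant. Also, $M$ must have a second-order expansion at $\theta^*$ with nonsingular Hessian. The first follows from (C1), and $H$ is positive definite by (C2). $\square$

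## C The lower bound

For $\|\psi\|_s\le1$, the contrast $\theta^2/2-\theta\psi(x)$ is admissible in $\mathfrak R_\delta$ and has $\theta^*=P\psi$. It therefore suffices to bound the error in estimating $P\psi$.

**Lemma 10.** *Let $P$ be any distribution. Let $Q_1,\dots,Q_K$ be disjoint dyadic cubes with sides $h_i$, where $1\le K\le\nu$, and put $G=\sum_ih_i^t$. For $a\in\prod_iQ_i$ define*
$$P_a=\Big(1-\frac K{2\nu}\Big)P+\frac1{2\nu}\sum_{i=1}^K\delta_{a_i},$$
*where $\delta_{a_i}$ is the point mass at $a_i$. If $Z$ is $(\alpha,\delta)$-differentially private with $\delta\le1/(24n)$, then every estimator satisfies*
$$\sup_a\ \sup_{\|\psi\|_s\le1}\mathbb E_{P_a}|\tilde\theta(Z,\psi)-P_a\psi|\ge cG^{1-s/d}/\nu.$$

*Proof.* **Step 1: moving one atom.** Let $\mu_a$ be the law of $Z$ when $D\sim P_a^n$. Suppose that $a$ and $a'$ differ in one coordinate.

Fix an event $E$ and all records but one. Let $u(x)$ be the probability that $Z\in E$ when the remaining record is $x$. Privacy and $\alpha\le1$ give
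$$\sup u-\inf u\le(e^\alpha-1)\inf u+\delta\le2\alpha P_{a'}u+\delta.$$
Consequently $P_au\le(1+1/n)P_{a'}u+\delta/(2\nu)$. Changing the distributions of the $n$ records one at a time gives
$$\mu_a(E)\le e\,\mu_{a'}(E)+\delta',\qquad\delta'=e\delta/(2\alpha). \tag{13}$$

**Step 2: the hard family.** Put $b_i=2\lceil(32G/h_i^t)^{1/d}\rceil$. Divide $Q_i$ into $b_i^d$ cubes of side $\eta_i=h_i/b_i$. Group these into $N_i=b_i^d/2$ pairs, with centers $x_{i,l,+}$ and $x_{i,l,-}$ for $1\le l\le N_i$. By (1),
$$N_i\ge32,\qquad\sum_i\frac1{N_i}\le\frac1{32},\qquad\eta_i^s\ge c\,h_i^tG^{-s/d}. \tag{14}$$

Fix a smooth function $\chi$ supported in $(-1/4,1/4)^d$ and equal to one near the origin. For a sign array $\omega=(\omega_{il})$ define
$$\psi_\omega(x)=c_1\sum_{i,l}\omega_{il}\,\eta_i^s\Big\{\chi\Big(\frac{x-x_{i,l,+}}{\eta_i}\Big)-\chi\Big(\frac{x-x_{i,l,-}}{\eta_i}\Big)\Big\}.$$
The scaled bumps have uniformly bounded $\|\cdot\|_s$ norms. Their supports are disjoint, so any two points meet at most two of them. Hence $\|\psi_\omega\|_s\le1$ for a suitable $c_1=c_1(d,s)>0$.

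Given a sign array $\sigma$, draw each $l_i$ independently and uniformly from $\{1,\dots,N_i\}$, and set $a_i=x_{i,l_i,\sigma_{il_i}}$. Let $\pi_\sigma$ be the resulting mixture of the laws $\mu_a$. For $\sigma=\pm\omega$, every draw satisfies
$$P_a\psi_\omega=\Big(1-\frac K{2\nu}\Big)P\psi_\omega\pm\Delta,\qquad\Delta=\frac{c_1}{2\nu}\sum_i\eta_i^s\ge\frac{cG^{1-s/d}}\nu. \tag{15}$$

**Step 3: changing one sign.** Identify these finitely many laws with their densities under a common dominating measure. Let $\sigma^{il}$ be $\sigma$ with entry $(i,l)$ reversed. Conditioning on whether $l_i=l$, we can write
$$\pi_\sigma=(1-1/N_i)f_0+f_1/N_i,\qquad\pi_{\sigma^{il}}=(1-1/N_i)f_0+f_2/N_i.$$
The atoms other than $a_i$ have the same distribution under $f_0$, $f_1$ and $f_2$. Averaging (13) therefore gives $\int(f_j-ef_0)_+\le\delta'$ for $j=1,2$.

Set
$$u_j=(1-1/N_i)f_0+\min\{f_j,ef_0\}/N_i,\qquad v_j=(f_j-ef_0)_+/N_i.$$
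Then $u_j\ge f_0/2$ and $|u_1-u_2|\le ef_0/N_i$, so $(\sqrt{u_1}-\sqrt{u_2})^2\le4f_0/N_i^2$. The triangle inequality in $\mathbb R^2$ gives
$$(\sqrt{u_1+v_1}-\sqrt{u_2+v_2})^2\le(\sqrt{u_1}-\sqrt{u_2})^2+v_1+v_2.$$
Integrating,
$$\|\sqrt{\pi_\sigma}-\sqrt{\pi_{\sigma^{il}}}\|_2^2\le4/N_i^2+2\delta'/N_i. \tag{16}$$

**Step 4: changing all signs.** For a Hilbert-space-valued function $\Phi$ of uniform random signs, Enflo's inequality states that
$$\mathbb E\|\Phi(\omega)-\Phi(-\omega)\|^2\le\sum_{i,l}\mathbb E\|\Phi(\omega)-\Phi(\omega^{il})\|^2.$$
Indeed, in the Walsh expansion the two sides are $4\sum_{|J|\text{ odd}}\|\hat\Phi(J)\|^2$ and $4\sum_J|J|\,\|\hat\Phi(J)\|^2$.

Apply this to $\Phi(\omega)=\sqrt{\pi_\omega}$. By (14) and (16),
$$\mathbb E\|\sqrt{\pi_\omega}-\sqrt{\pi_{-\omega}}\|_2^2\le4\sum_iN_i^{-1}+2K\delta'\le\tfrac18+en\delta<\tfrac14.$$
By Cauchy–Schwarz, total variation is at most the $L^2$ distance between root densities. So some $\omega$ has $\int\min\{\pi_\omega,\pi_{-\omega}\}\ge1/2$.

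Give the analyst $\psi_\omega$ for this $\omega$. By (15), the average absolute errors under the two mixtures sum to at least $2\Delta\int\min\{\pi_\omega,\pi_{-\omega}\}\ge\Delta$. Hence some $P_a$ has expected error at least $\Delta/2$. $\square$

*Proof of Theorem 5.* Let $\mathcal I=\{B\in\mathcal D:\nu P(B)\ge1\}$ and $\mathcal W=\mathcal W(P)$. The family $\mathcal I$ contains the root, is closed under taking parents, and has at most $\nu$ cubes at each level. The children of its members are exactly the cubes of $(\mathcal I\setminus\{\mathcal X\})\cup\mathcal W$.

Let $G_{\mathcal I}$ and $G_{\mathcal W}$ be the sums of $h_B^t$ over the two families. Both are finite, and summing over children gives
$$2^{d-t}G_{\mathcal I}=G_{\mathcal I}-1+G_{\mathcal W}.$$
As $t<d$ and $G_{\mathcal I}\ge1$, it follows that $G_{\mathcal W}\asymp G_{\mathcal I}\le\Gamma(P)$.

Every dyadic cube either belongs to $\mathcal I$ or lies in some $Q\in\mathcal W$. If $P'\in\mathcal N(P)$, then $\nu P'(Q)\le2$ for these $Q$, so
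$$\Gamma(P')\le G_{\mathcal I}+2G_{\mathcal W}\sum_{l\ge0}2^{-lt}\le CG_{\mathcal W}.$$
Thus $R(P')\le CR(P)$, and Theorem 3 gives the upper bound. Taking $P'=P$ also shows that
$$\Gamma(P)\asymp G_{\mathcal W}. \tag{17}$$

For the lower bound, choose the $K=\min\{\lfloor\nu\rfloor,|\mathcal W|\}$ largest cubes of $\mathcal W$, and let $G$ be as in Lemma 10. Suppose some cubes are omitted, so that $K\ge\nu/2$, and let $h$ be the smallest chosen side. There are at most $2^d\nu$ cubes of $\mathcal W$ at each level. The omitted cubes therefore contribute at most
$$2^d\nu h^t/(1-2^{-t})\le CKh^t\le CG$$
to $G_{\mathcal W}$. In either case, $G\ge c\,\Gamma(P)$.

Each $P_a$ of Lemma 10 satisfies $P_a\ge P/2$ and $|P_a(Q)-P(Q)|\le1/(2\nu)$ for $Q\in\mathcal W$. It thus belongs to $\mathcal N(P)$, and Lemma 10 gives the lower bound.

If $P$ has a density, replace each added point mass by the uniform distribution on a small cube where the corresponding translate of $\chi$ equals one. Step 1 uses only the oscillation of $u$, and (15) is unchanged. The same proof therefore applies. $\square$

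## D Evaluating the rate

*Proof of Corollary 6.* Let $J=\lfloor k^{-1}\log_2\nu\rfloor$ and $\Sigma=\sum_{j=0}^J2^{j(k-t)}$. Then $\Sigma$ is of order $\nu^{1-t/k}$, $\log(e\nu)$ or $1$ according as $k>t$, $k=t$ or $k<t$. By (1), $\Sigma^{1-s/d}/\nu\asymp\rho_k$.

For $P\in\mathcal P_k(A)$,
$$\Gamma(P)\le\sum_{j\ge0}2^{-jt}\min\{\nu,A2^{jk}\}\le C\Sigma.$$
Together with Theorem 3, this proves the upper bounds.

For the lower bounds, start from the root. At each level $j<J$, keep $2^{\lfloor(j+1)k\rfloor-\lfloor jk\rfloor}\le2^d$ children of every kept cube. Let $P$ be uniform on the centers of the kept cubes of level $J$. It charges at most $2^{jk}$ cubes of each level $j$. For $j\le J$ it charges exactly $2^{\lfloor jk\rfloor}$ cubes, each with mass at least $1/\nu$. Hence $\Gamma(P)\ge\Sigma/2$.

We check that the distributions $P_a$ in the proof of Theorem 5 lie in $\mathcal P_k(A)$. A level-$j$ cube containing an added atom either belongs to $\mathcal I$ or lies in a cube of $\mathcal W$ of level at most $j$. Each cube of $\mathcal W$ holds at most one added atom. The number of such level-$j$ cubes is therefore at most the number of cubes of $\mathcal I\cup\mathcal W$ of level at most $j$, which is at most $1+2^d\sum_{i<j}2^{ik}$. Adding the cubes charged by $P$ gives a total of at most $\{2+2^d/(2^k-1)\}2^{jk}$.

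It follows that $\mathfrak R_\delta(\mathcal P_k(A))\ge c\rho_k$. The class also contains all distributions on $\{0,(1,0,\dots,0)\}$. With $\psi(x)=x_1$, these pose the problem of estimating a Bernoulli mean, whose minimax absolute error is at least $cn^{-1/2}$ even without privacy. $\square$

*Proof of Proposition 7.* The cubes of $\mathcal I$ at level $j$ have total volume at most $\nu2^{-jd}$. So almost every $x$ lies in a cube $Q$ of $\mathcal W(P)$. Put $f_\nu(x)=1/(\nu h_Q^d)$. Since $\gamma=1-t/d$, equation (17) gives
$$\Gamma(P)\asymp\nu^\gamma\int f_\nu^\gamma.$$
Maximality of $Q$ gives
$$\frac{P(Q)}{\operatorname{vol}Q}\le f_\nu(x)\le2^d\frac{P(Q^\uparrow)}{\operatorname{vol}Q^\uparrow}.$$

As $\nu\to\infty$, either $Q$ shrinks to $x$, or it is eventually a fixed cube of mass zero. In the second case $f_\nu(x)\to0$, and $f=0$ almost everywhere on that cube. In both cases, the differentiation theorem for measures gives, almost everywhere,
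$$f\le\liminf f_\nu\le\limsup f_\nu\le2^df.$$

Moreover $f_\nu\le2^dP^*$, where the dyadic maximal function $P^*$ satisfies $\operatorname{vol}\{P^*>u\}\le1/u$. Since $\gamma<1$, the function $(P^*)^\gamma$ is integrable. Fatou's lemma and its dominated reverse form place the lower and upper limits of $\int f_\nu^\gamma$ between $\int f^\gamma$ and $2^d\int f^\gamma$. The result follows from (4) and $\gamma(1-s/d)-1=-2s/d$. $\square$
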